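# Averaging Divergent Linear Stochastic Approximation: Minimax Rates and Exact Efficiency from Harmonic Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the solution of $\bar A\theta=\bar b$ can be recovered from a run of linear stochastic approximation that diverges. Suppose that the spectrum of $\bar A$ lies in a known compact set $K$ whose smallest real part is $-a<0$. When $\bar A$ is observed with noise, we prove that the dimension-free minimax mean-squared error after $T$ steps is $T^{-h+o(1)}$. Here $h$ is the probability that planar Brownian motion from the origin reaches the line $\operatorname{Re}z=-a$ before $K$. A constant step size and a data-independent weighted average attain this rate. Neither adaptive positive step sizes nor nonlinear estimators improve the exponent. When only $\bar b$ is noisy and the step size is fixed, we prove a central limit theorem whose covariance is $1/p$ times the Polyak–Ruppert covariance, where $p$ is a second Brownian avoidance probability. This factor is optimal. For stochastic gradient descent on a quadratic, with step size $\eta$ beyond the stability threshold $2/L$, the result gives $p=2\sqrt{\eta L-1}/(\eta L)$.

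## 1 Introduction

Stochastic approximation solves an equation by repeatedly moving against a noisy residual. Its linear form, LSA, covers stochastic gradient methods for quadratics, temporal difference (TD) learning, and descent–ascent in quadratic games. When the recursion is stable, averaging its iterates gives the optimal $1/T$ rate [17, 19].

Averaging can also succeed when the iterates do not approach the solution. Mou, Li, Wainwright, Bartlett and Jordan [12] showed that the $1/T$ rate persists in the *critical case*, where $\bar A$ is diagonalizable and its eigenvalues reach the imaginary axis. They also showed that a Jordan block on that axis defeats the uniform average. Once an eigenvalue crosses the axis, the iterates and their uniform average grow exponentially.

These failures concern one particular average. They leave open how much a divergent run reveals about the solution, and whether another average can extract it. We answer both questions, with three main results.

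First, a weighted average of the iterates converges at a polynomial rate whenever the spectrum is known to lie in a set that does not surround the origin. The exponent is a harmonic measure.

Second, this exponent is minimax optimal among dimension-free guarantees. The lower bound covers every estimator computed from the run and every rule for choosing positive step sizes, including clipping and normalization.

Third, with purely additive noise and a fixed step size, divergence need only cost a constant factor, which we determine exactly. The best estimator behaves like the efficient estimator based on the first $pT$ observations. The remaining iterates serve to cancel the exponential growth.

**Technical overview:** A weighted average corresponds to a polynomial that equals one at the origin. Its bias is governed by the size of this polynomial on $K$. Multiplicative noise grows with the most unstable mode, so the variance is governed by the size of the polynomial on the line $\operatorname{Re}z=-a$. The two-constants theorem limits this trade-off, and powers of a Blaschke product attain the limit.

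Large or irregular step sizes distort the half-plane. For the lower bound we therefore cut the run into blocks and apply the two-constants theorem to each block. A random rotation then reduces arbitrary estimators to weighted averages. With additive noise, a Paley–Wiener argument shows that accurate weights must asymptotically ignore the last $(1-p)T$ observations.

### 1.1 Related work

Averaged LSA with a Hurwitz matrix has a detailed theory, including mean-squared bounds [11], concentration [4, 12] and sharp Gaussian approximation [3]. Non-uniform averages of convergent stochastic gradient iterates are studied in [25]. The closest results to ours are Theorem 4 and Proposition 2 of [12], described above.

Divergence is a familiar problem in off-policy evaluation [1]. Perdomo et al. [14] show that the variance of fitted Q-iteration grows exponentially without stability, whereas least-squares TD needs only invertibility. The usual remedies change the recursion, as in gradient TD [22] or descent–ascent with negative step sizes [21]. Our lower bounds concern the unmodified recursion and do not apply to those methods. Belomestny et al. [2] also study estimators that see only the trajectory, for covariance estimation from a stable run.

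Several of our tools have classical sources. Recombining noiseless, possibly divergent iterates is the subject of summability theory [8] and of semi-iterative methods [5]. Scieur et al. [20] extrapolate noisy contractive iterations using a regularized Chebyshev problem. Harmonic measure governs the stability of analytic continuation [24], and related extremal problems give statistical exponents in population recovery [16]. The use of rotations to restrict an algorithm to a span follows Nemirovski [13]. Our constant $p$ is a normalized equilibrium density, and the extremal problem behind it is a relative of the Christoffel function asymptotics of Totik [23]. We prove the version that we need for arbitrary compact sets.

## 2 Background and problem formulation

### 2.1 Linear stochastic approximation

Let $(A_t,b_t)$ be i.i.d. in $\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A,\bar b)$, and let $\theta^*=\bar A^{-1}\bar b$. Starting from $\theta_0=0$, the recursion is
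$$\theta_t=\theta_{t-1}-\eta_ty_t,\qquad y_t=A_t\theta_{t-1}-b_t,\qquad t=1,\dots,T. \tag{1}$$

A *procedure* chooses each $\eta_t>0$ as a measurable function of $y_1,\dots,y_t$ and an independent random seed. It outputs a measurable function $\hat\theta$ of $y_1,\dots,y_T$ and the seed. A special case is the *weighted average*
$$\theta^w=\sum_{t=0}^Tw_t\theta_t,\qquad w_t\in\mathbb R,\quad \sum_{t=0}^Tw_t=1.$$
The weights may be negative. Nonnegative weights are treated in Corollary 1.

### 2.2 Some motivating examples

**Example 1 (Stochastic gradient methods).** For a quadratic objective, $\bar A$ is the Hessian. The recursion diverges if the stationary point is a saddle. It also diverges if the step size is constant and exceeds $2/L$, where $L$ is the largest eigenvalue. ♣

**Example 2 (Off-policy TD learning).** With features $\phi$ and discount factor $\gamma$, we have $\bar A=\mathbb E[\phi(X)(\phi(X)-\gamma\phi(X^+))^\top]$. If $X$ is not drawn from the stationary law, this matrix can have eigenvalues with negative real part [1]. ♣

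**Example 3 (Nonmonotone games).** Consider the payoff $-\frac a2\|x\|^2+x^\top By+\frac a2\|y\|^2$ plus linear terms, with $B$ square and $a>0$. Descent in $x$ and ascent in $y$ give a normal matrix $\bar A$ with eigenvalues $-a\pm i\sigma_j(B)$. The iterates spiral away from the stationary point. ♣

## 3 Main results and their consequences

Fix a nonempty compact set $K\subset\mathbb C\setminus\{0\}$ that is invariant under conjugation. Write $\|f\|_K=\max_K|f|$.

**Assumption 1.** The spectrum of $\bar A$ lies in $K$, and $\|f(\bar A)\|_{\rm op}\le\kappa\|f\|_K$ for every rational function $f$ without poles in $K$.

If $\bar A=UDU^{-1}$ is diagonalizable with spectrum in $K$, one can take $\kappa$ to be the condition number of $U$. By Cauchy's formula, any matrix with spectrum in $K$ satisfies the assumption, for some $\kappa$, once $K$ is replaced by its closed $\delta$-neighborhood $K^\delta$.

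**Assumption 2.** The noise variables $\Xi_t=A_t-\bar A$ and $\xi_t=A_t\theta^*-b_t$ satisfy $\mathbb E\|\Xi_tu\|^2\le v_A^2\|u\|^2$ for all $u$, and $\mathbb E\|\xi_t\|^2\le v_b^2$.

Put $\Sigma^*=\operatorname{cov}(\xi_t)$. Let $\mathcal P(K,\kappa,v_A,v_b)$ be the class of instances, in all dimensions, that satisfy both assumptions and have $\|\theta^*\|\le1$.

### 3.1 Multiplicative noise

Let $a=\max\{0,-\min_{\lambda\in K}\operatorname{Re}\lambda\}$. For planar Brownian motion $W$, let $\tau_S$ be the first time it lies in a closed set $S$, and let $\tau_a$ be the first time that $\operatorname{Re}W=-a$. Define
$$h=h(K)=\mathbb P_0(\tau_a<\tau_K). \tag{2}$$
Thus $h>0$ exactly when the origin lies in the unbounded component of $\mathbb C\setminus K$.

#### 3.1.1 A non-asymptotic guarantee

**Theorem 1.** *For each $\varepsilon>0$ there is a constant $C=C(K,\varepsilon)$ with the following property. For each $T\ge C$ there are a constant step size $\eta\asymp(\log T)/T$ and weights $w$, depending only on $(K,\varepsilon,T)$, such that*
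$$\mathbb E\|\theta^w-\theta^*\|^2\le C\kappa^2\Big\{(1+\kappa^2v_A^2)\|\theta^*\|^2+v_b^2\Big\}\,T^{-h+\varepsilon} \tag{3}$$
*whenever Assumptions 1 and 2 hold with $\kappa^2v_A^2\le T/(C\log^2T)$.*

For a smaller family of sets, ordinary convex averaging already gives a polynomial rate.

**Corollary 1.** *If $K$ avoids $(-\infty,0)$, then Theorem 1 holds with nonnegative weights and with some positive exponent in place of $h-\varepsilon$. If $K$ meets $(-\infty,0)$, there is a noiseless instance on which every convex combination of the iterates has error at least $\|\theta^*\|$.*

#### 3.1.2 A matching lower bound

**Theorem 2.** *Suppose that $a>0$. There is a constant $c=c(K)>0$ such that, for every $T\ge2$ and every procedure,*
$$\sup_{\mathcal P(K,1,v_A,0)}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,\min\{1,v_A^2\}\,\frac{T^{-h}}{\log^{10}T}. \tag{4}$$
*Instances of dimension $O(T^4)$ suffice. For weighted averages with deterministic step sizes and weights, dimension four suffices.*

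**Remarks:** If $a>0$ and $v_A>0$, the two theorems show that the minimax risk over $\mathcal P(K,\kappa,v_A,v_b)$ is $T^{-h+o(1)}$. The lower bound uses only normal matrices $\bar A$ and noise that vanishes at the solution.

In the critical case $a=0$ we have $h=1$, and $h(K^\delta)\to1$ as $\delta\to0$ (see Appendix B). Applying Theorem 1 to $K^\delta$ gives the rate $T^{-1+\varepsilon}$ for every matrix with spectrum in $K$, whatever its Jordan form. The inconsistency found in [12, Proposition 2] can therefore be removed by changing the weights.

### 3.2 Additive noise

Now let $v_A=0$ and fix a step size $\eta>0$, which need not be small. Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. The modes that do not contract are described by the compact set
$$E=\big\{(1-\eta\lambda)^{-1}:\lambda\in K,\ |1-\eta\lambda|\ge1\big\}\subset\overline{\mathbb D}\setminus\{0,1\}.$$
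Define
$$p=p(K,\eta)=\mathbb P\big(\text{Brownian motion from $0$, conditioned to leave $\mathbb D$ at $1$, avoids $E$}\big). \tag{5}$$
If $K$ avoids the negative real axis, then $E$ avoids $[0,1]$, so $p>0$ for every step size.

**Theorem 3.** *Fix $\eta>0$ with $p>0$, and let $T\to\infty$.*

*(a) There are weights depending only on $(K,\eta,T)$ such that, for every instance satisfying Assumptions 1 and 2 with $v_A=0$,*
$$\sqrt T(\theta^w-\theta^*)\xrightarrow{d}\mathcal N\big(0,\ p^{-1}\bar A^{-1}\Sigma^*\bar A^{-\top}\big).$$

*(b) Suppose that a sequence of deterministic weights has risk $O(1/T)$ uniformly over $\mathcal P(K,1,0,1)$. Then, for every instance in part (a) and every vector $v$,*
$$\liminf T\,\mathbb E\big(v^\top(\theta^w-\theta^*)\big)^2\ge p^{-1}v^\top\bar A^{-1}\Sigma^*\bar A^{-\top}v.$$

*(c) For $v_b>0$, the minimax risk over $\mathcal P(K,1,0,v_b)$, among all procedures with $\eta_t\equiv\eta$, is*
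$$(1+o(1))\,\frac{v_b^2}{p\,T\min_{\lambda\in K}|\lambda|^2}.$$

**Remarks:** For a stable recursion, $E$ is empty and $p=1$, which recovers the Polyak–Ruppert covariance. The theorem presumes exact arithmetic, since the iterates can be exponentially large in $T$. In Theorem 1, by contrast, their second moments are polynomial in $T$.

## 4 Applications

We evaluate $p$ and $h$ for the examples of Section 2.2. Optimality refers to the classes $\mathcal P$, which impose no further structure on the noise.

### 4.1 Stochastic gradient methods

**Beyond the stability threshold.** Let $K=[m,L]$ with $0<\eta m\le2<\eta L$. Then $E=[-1,-r]$ with $r=1/(\eta L-1)$. The conformal map $\varphi:\mathbb D\setminus E\to\mathbb D$ that fixes $0$ and $1$ satisfies
$$\frac{\varphi(x)}{(1-\varphi(x))^2}=\frac{(1+r)^2}{4r}\,\frac{x}{(1-x)^2}.$$
The Green function with pole at $0$ is $\log(1/|\varphi|)$, so Section 5.1.2 gives
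$$p=\varphi'(1)=\frac{2\sqrt r}{1+r}=\frac{2\sqrt{\eta L-1}}{\eta L}.$$
At $\eta=4/L$, the error of the iterates can triple at every step. With additive noise, their best average still has efficiency $\sqrt3/2\approx87\%$.

**Near a saddle.** Let $K=\{-a\}\cup[m,L]$ with $0<m<L$. The harmonic function $\frac2\pi\operatorname{Re}\arccos\frac{z+a}{a+m}$ equals one on the line $\operatorname{Re}z=-a$ and zero on $[m,\infty)$. Hence
$$\frac2\pi\arccos\frac a{a+m}\le h<1,$$
and the left side is the limit of $h$ as $L\to\infty$. For $a=m$ this limit is $2/3$. Thus, under multiplicative noise, a single unstable eigenvalue costs a power of $T$ even when its value is known exactly.

### 4.2 Temporal difference learning and games

Theorem 1 applies to off-policy TD learning whenever the spectrum is known to lie in a set $K$ that does not surround the origin. This includes negative definite matrices. For $K=[-L,-m]$, the harmonic function $\frac2\pi\operatorname{Re}\arccos\frac{L-m}{z+L}$ gives
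$$h=\frac2\pi\arccos\Big(1-\frac mL\Big).$$

In Example 3, suppose that the singular values of $B$ lie in $[m,L]$ with $m>0$. Brownian motion hits the line $\operatorname{Re}z=-a$ at a Cauchy-distributed height, so
$$h=1-\frac2\pi\Big(\arctan\frac La-\arctan\frac ma\Big).$$
Corollary 1 also applies here.

## 5 Proofs

**Summary of notation:** We write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm. Complex spaces are regarded as real Euclidean spaces. A complex diagonal matrix with entries in $K$ is then a real normal matrix satisfying Assumption 1 with $\kappa=1$. For a constant step size, we put
$$\zeta=1-\eta z,\qquad\zeta_\lambda=1-\eta\lambda,\qquad K_\eta=1-\eta K,\qquad P(\zeta)=\sum_{t=0}^Tw_t\zeta^t.$$
Positive constants $c,C$ may change from line to line.

### 5.1 Preliminaries

#### 5.1.1 Error identities

Let $r_t=\theta_t-\theta^*$ and $e_t=\Xi_tr_{t-1}+\xi_t$. Then $r_t=(I-\eta_t\bar A)r_{t-1}-\eta_te_t$. Define
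$$\Pi_{s,t}(z)=\prod_{j=s+1}^t(1-\eta_jz),\qquad g_s(z)=\sum_{t=s}^Tw_t\Pi_{s,t}(z),$$
so that $g_0(0)=1$. Unrolling the recursion gives the pathwise identity
$$\theta^w-\theta^*=-g_0(\bar A)\theta^*-\sum_{t=1}^T\eta_tg_t(\bar A)e_t. \tag{6}$$
For deterministic step sizes and weights, its terms are orthogonal in $L^2$, because $(e_t)$ is a martingale difference sequence.

Backward induction using $g_{s-1}=w_{s-1}+(1-\eta_sz)g_s$ gives
$$g_s(z)-g_s(\lambda)=(\lambda-z)\sum_{t=s+1}^T\eta_tg_t(\lambda)\Pi_{s,t-1}(z). \tag{7}$$
For a constant step size, $g_0(z)=P(\zeta)$, and the case $s=0$ reads
$$\sum_{t=1}^Tg_t(\lambda)\zeta^{t-1}=\frac{P(\zeta)-P(\zeta_\lambda)}{\zeta-\zeta_\lambda}. \tag{8}$$

#### 5.1.2 Measures and potentials

We use two elementary discretizations.

**(D1)** A finite, compactly supported, conjugation-invariant measure is the weak limit, as $N\to\infty$, of measures $N^{-1}\sum_j\delta_{x_j}$, where $(x_j)$ is a finite conjugation-invariant list in its support. Integrals of a jointly continuous kernel then converge uniformly on compact parameter sets.

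**(D2)** By Carathéodory's theorem, a probability measure on $K$ can be replaced by one with $O(T^2)$ atoms without changing the $L^2$ norm of any polynomial of degree at most $T$.

The Green function of $\mathbb D$ and its Poisson kernel at $1$ are
$$G(x,y)=\log\Big|\frac{1-\bar yx}{x-y}\Big|,\qquad k(y)=\frac{1-|y|^2}{|1-y|^2}.$$
For a compact set $F\subset\overline{\mathbb D}\setminus\{0,1\}$, let $\nu_F=\mathbb P_0(W_{\tau_F}\in\cdot\,,\ \tau_F<\tau_{\mathbb T})$. The conditioned motion in (5) is the Doob transform by $k$, so it hits $F$ with probability $\int k\,d\nu_F$. Hunt's switching identity [18] states that
$$V_F(x):=\int G(x,y)\,d\nu_F(y)=\mathbb E_x\log\frac1{|W_{\tau_{F\cup\mathbb T}}|},\qquad x\in\mathbb D\setminus\partial F. \tag{9}$$

As $x\to1$, the ratio $G(x,y)/(1-|x|)$ tends to $k(y)$ uniformly on $E$. Therefore
$$V_E(x)=(1-p+o(1))(1-|x|). \tag{10}$$
Equivalently, the Green function $\log(1/|x|)-V_E(x)$ of $\mathbb D\setminus E$ equals $(p+o(1))(1-|x|)$.

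#### 5.1.3 Reduction to weighted averages

**Lemma 1.** *Fix an instance $(A_t,b_t)$ with solution $\theta^*$, and let $O$ be an independent Haar orthogonal matrix. Run any procedure on $(OA_tO^\top,Ob_t)$. Then*
$$\mathbb E\|\hat\theta-O\theta^*\|^2\ge\mathbb E\min_{w:\ \sum w_t=1}\Big\|\sum_{t=0}^Tw_tO^\top\theta_t-\theta^*\Big\|^2.$$

The proof is in Appendix A. The vectors $O^\top\theta_t$ follow recursion (1) for the unrotated instance, with random step sizes. Each class $\mathcal P$ is rotation invariant, so the left side is at most the worst-case risk.

### 5.2 Proof of Theorem 1

Call $\Phi$ a *filter* if, for some $a'>a$, it is analytic near the half-plane $\{\operatorname{Re}z\ge-a'\}$, is real on the real axis, and satisfies
$$\Phi(0)=1,\qquad|\Phi|\le M\text{ on that half-plane},\qquad\|\Phi\|_K\le q\in(0,1).$$
Its *exponent* is $\gamma=\log(1/q)/\log(M/q)\in(0,1]$.

**Lemma 2.** *If $h>0$, then for every $\varepsilon>0$ there is a filter with exponent at least $h-\varepsilon$.*

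The proof is in Appendix B. If $h=0$, the estimator $\theta_0$ satisfies (3). It therefore suffices to fix a filter and prove (3) with $T^{-\gamma}\log^4T$ in place of $T^{-h+\varepsilon}$. Constants below depend only on $K$ and the filter, and $T$ is large.

**The weights.** Take $n=\lceil\log T/(2\log(M/q))\rceil$, so that
$$q^{2n}\le T^{-\gamma},\qquad M^{2n}\le M^2T^{1-\gamma}.$$
Set $\eta=C_0(\log T)/T$, $\varrho'=1+\eta a'$ and $\varrho=1+\eta(a+a')/2$. Expand $\Phi(z)^n=\sum_{t\ge0}\tilde w_t\zeta^t$. The disc $|\zeta|\le\varrho'$ corresponds to a subset of the half-plane, so $|\tilde w_t|\le M^n(\varrho')^{-t}$.

Define $w_t=\tilde w_t$ for $1\le t\le T$, and $w_0=\tilde w_0+\sum_{t>T}\tilde w_t$. These weights sum to one. If $C_0$ is large enough, then on $|\zeta|\le\varrho$,
$$|P(\zeta)-\Phi(z)^n|\le2M^n\sum_{t>T}(\varrho/\varrho')^t\le C\sqrt T\,\eta^{-1}e^{-c\eta T}\le1/T.$$
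In particular, $|P|\le2M^n$ on this disc.

For $\lambda\in K$ we have $|\zeta_\lambda|\le1+\eta a+C\eta^2\le\varrho-c\eta$. Hence the mean of $|\zeta-\zeta_\lambda|^{-1}$ over the circle $|\zeta|=\varrho$ is at most $C\log T$. The preceding display and Cauchy's formula applied to (8) give
$$\|g_0\|_K\le2T^{-\gamma/2},\qquad\|g_t\|_K\le CM^n\varrho^{-(t-1)}\log T\quad(t\ge1). \tag{11}$$

**The noise.** Let $S=\max_{t\le T}\varrho^{-2t}\mathbb E\|r_t\|^2$, which is finite. Since $\|(I-\eta\bar A)^t\|_{\rm op}\le\kappa\varrho^t$, unrolling the recursion yields
$$S\le\kappa^2\|\theta^*\|^2+2\kappa^2\eta^2T(v_A^2S+v_b^2).$$
The condition in the theorem ensures that $4\kappa^2v_A^2\eta^2T\le1$. It follows that $v_A^2S\le2\kappa^2v_A^2\|\theta^*\|^2+v_b^2$, and so
$$\mathbb E\|e_t\|^2\le4\big(\kappa^2v_A^2\|\theta^*\|^2+v_b^2\big)\varrho^{2(t-1)}. \tag{12}$$

When (11) and (12) are substituted into (6), the powers of $\varrho$ cancel:
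$$\mathbb E\|\theta^w-\theta^*\|^2\le4\kappa^2T^{-\gamma}\|\theta^*\|^2+C\kappa^2\big(\kappa^2v_A^2\|\theta^*\|^2+v_b^2\big)\eta^2TM^{2n}\log^2T.$$
Since $\eta^2TM^{2n}\le CT^{-\gamma}\log^2T$, the theorem follows. ∎

### 5.3 Proof of Corollary 1

For $0<\alpha<1$, let $E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+1)$ be the Mittag-Leffler function. It is entire, and $E_\alpha(-z)=\mathbb Ee^{-zX}$ for a nonnegative random variable $X$ [15]. Moreover, $E_\alpha(-z)\to0$ uniformly as $|z|\to\infty$ in the sector $|\arg z|\le(1-\alpha)\pi$ [7, Chapter 3].

Suppose that $K$ avoids the negative axis. For small $\alpha$ and then large $s$, the function $\Phi(z)=E_\alpha(-sz)$ is a filter, with $M=\Phi(-a')$ for any $a'>a$. For independent copies $X_i$ of $X$,
$$\Phi(z)^n=\mathbb E\exp\big((\zeta-1)s(X_1+\dots+X_n)/\eta\big).$$
This has nonnegative Taylor coefficients in $\zeta$, so the weights of Section 5.2 are nonnegative.

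Conversely, take a noiseless scalar instance with $\bar A=\lambda<0$. Then $r_t=-\Pi_{0,t}(\lambda)\theta^*$ with $\Pi_{0,t}(\lambda)\ge1$ for all $t$. ∎

### 5.4 Proof of Theorem 2

Fix $\mu\in K$ with $\operatorname{Re}\mu=-a$. The main step is a deterministic inequality that is uniform over step sizes.

**Lemma 3.** *For each $T\ge2$ there is a probability measure $\pi$ on $K$, with $O(T^2)$ atoms and $\pi(\{\mu\})\ge1/2$, such that for all positive step sizes and all weights,*
$$R^2:=\|g_0\|_\pi^2+\sum_{t=1}^T\eta_t^2|\Pi_{0,t-1}(\mu)|^2\|g_t\|_\pi^2\ \ge\ c(K)\,\frac{T^{-h}}{\log^{10}T}.$$

We prove it in Section 5.5. To deduce the theorem, put $N=T^2$ and work in $L^2(\pi)^{N+1}$, with elements $x=(x^0,\dots,x^N)$. This space has dimension $O(T^4)$. Let $\bar A$ multiply each component by $z$, and let $\theta^*=(1,0,\dots,0)$.

Draw independent uniform signs $\sigma_t$ and uniform indices $J_t\in\{1,\dots,N\}$. Define $\Xi_tx$ to have the constant function $\sigma_tv_Ax^0(\mu)/\sqrt2$ in component $J_t$, and zero elsewhere. Then $\|\Xi_tx\|\le v_A\|x\|$. With $A_t=\bar A+\Xi_t$ and $b_t=A_t\theta^*$, the instance belongs to $\mathcal P(K,1,v_A,0)$.

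Component zero receives no noise, so $r_t^0=-\Pi_{0,t}$. With probability at least $1/2$, the indices $J_1,\dots,J_T$ are distinct. On this event, the terms of (6) lie in different components. For all step sizes and weights simultaneously, we then have
$$\|\theta^w-\theta^*\|^2=\|g_0\|_\pi^2+\frac{v_A^2}2\sum_{t=1}^T\eta_t^2|\Pi_{0,t-1}(\mu)|^2\|g_t\|_\pi^2.$$
Lemmas 1 and 3 now give (4).

For deterministic step sizes and weights, work instead in $\mathbb C^2$. Take
$$\bar A=\operatorname{diag}(\mu,\lambda),\quad\theta^*=(1,1)/\sqrt2,\quad\Xi_tx=(0,\sigma_tv_Ax_1),\quad b_t=A_t\theta^*.$$
By (6), the risk averaged over $\lambda\sim\pi$ is at least $\frac12\min\{1,v_A^2\}R^2$. ∎

### 5.5 Proof of Lemma 3

Constants in this section depend only on $K$.

#### 5.5.1 Choice of the measure

Let $\rho=2+2\max_{\lambda\in K}|\lambda|+\log T$ and $\Omega=\{\operatorname{Re}z\ge-a,\ |z|\le\rho\}$. Put $\tau=\tau_{K\cup\partial\Omega}$ and $h'=\mathbb P_0(W_\tau\notin K)$. Brownian motion reaches the circle $|z|=\rho$ before the line $\operatorname{Re}z=-a$ with probability at most $\frac4\pi\arctan\frac a{\rho-a}$. Thus $h'\le h+C/\rho$, and $T^{h'}\le CT^h$.

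Let $\omega$ be the law of $W_\tau$ given $W_\tau\in K$, or $\delta_\mu$ if this event is null. Put $\pi=(\omega+\delta_\mu)/2$. For any polynomial $f$, subharmonicity of $\log|f|$ and Jensen's inequality give the two-constants bound
$$|f(0)|\le\|f\|_\Omega^{h'}\big(\sqrt2\,\|f\|_\pi\big)^{1-h'}. \tag{13}$$
We also have $|f(\mu)|\le\sqrt2\|f\|_\pi$. We prove the inequality for this $\pi$. Applying (D2) to $\omega$ afterwards leaves $R$ unchanged.

#### 5.5.2 Cutting the run into blocks

Define
$$\beta_t=\frac{\eta_t}{|1-\eta_t\mu|},\qquad Q_{s,t}(z)=\frac{\Pi_{s,t}(z)}{\Pi_{s,t}(\mu)},\qquad c_t=\eta_t\Pi_{0,t-1}(\mu)g_t(\mu).$$
By (7),
$$F_s(z):=\Pi_{0,s}(\mu)\big(g_s(z)-g_s(\mu)\big)=(\mu-z)\sum_{t=s+1}^Tc_tQ_{s,t-1}(z). \tag{14}$$
We have $F_T=0$, and the definition of $R$ gives
$$\sum_{t=1}^T|c_t|^2\le2R^2,\qquad\|F_0\|_\pi\le3R,\qquad\sum_{t=1}^T\beta_t^2\|F_t\|_\pi^2\le9R^2. \tag{15}$$
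Since $|1-\eta_t\mu|^2=1+2a\eta_t+\eta_t^2|\mu|^2$, we have, for $z\in\Omega$,
$$\beta_t\le\frac1{|\mu|},\qquad\Big|\frac{1-\eta_tz}{1-\eta_t\mu}\Big|^2\le1+\rho^2\beta_t^2,\qquad\frac1{|1-\eta_t\mu|^2}\le1-|\mu|^2\beta_t^2. \tag{16}$$

Scan the indices $1,\dots,T$ in order, closing a group as soon as its sum of $\beta_t^2$ reaches $\rho^{-2}$. This gives closed groups $I_1,\dots,I_J$ and a possibly empty remainder $I_{J+1}$. For $1\le j\le J$, let $s_j\in I_j$ minimize $\|F_s\|_\pi$. Put $s_0=0$ and $s_{J+1}=T$. By (15),
$$\|F_{s_j}\|_\pi\le3\rho R\qquad(0\le j\le J+1). \tag{17}$$

Within any group, the product of the factors $1+\rho^2\beta_t^2$ is at most $e(1+\rho^2/|\mu|^2)$. The block $(s_{j-1},s_j]$ meets at most two groups. Hence
$$\|Q_{s_{j-1},t}\|_\Omega\le C\rho^2\qquad(s_{j-1}\le t\le s_j). \tag{18}$$

#### 5.5.3 Bounding each block

For $1\le j\le J+1$, set
$$H_j:=F_{s_{j-1}}-Q_{s_{j-1},s_j}F_{s_j}=(\mu-z)\sum_{s_{j-1}<t\le s_j}c_tQ_{s_{j-1},t-1},$$
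where the equality follows from (14). The first expression, with (17) and (18), gives $\|H_j\|_\pi\le C\rho^3R$. The second, with (15), (18) and Cauchy–Schwarz, gives $\|H_j\|_\Omega\le C\rho^3R\sqrt T$. By (13),
$$|H_j(0)|\le C\rho^3RT^{h'/2}.$$

The blocks telescope to $F_0=\sum_jQ_{0,s_{j-1}}H_j$. At least $j-2$ closed groups are complete by time $s_{j-1}$. The last inequality in (16) therefore gives
$$\sum_j|Q_{0,s_{j-1}}(0)|\le\sum_{j\ge1}\exp\Big(-\frac{(j-2)_+|\mu|^2}{2\rho^2}\Big)\le C\rho^2.$$
Finally, $F_0(0)=1-g_0(\mu)$ and $|g_0(\mu)|\le\sqrt2R$. We conclude that
$$1\le\sqrt2R+C\rho^5RT^{h'/2}\le C(\log T)^5RT^{h/2},$$
which is the claim. ∎

### 5.6 Proof of Theorem 3

We use two lemmas, proved in Appendices C and D.

**Lemma 4.** *There are weights depending only on $(K,\eta,T)$ such that*
$$\Delta_T(w):=T\|g_0\|_K^2+T\sum_{t=1}^T\max_{\lambda\in K}\Big|\eta g_t(\lambda)-\frac{\mathbf 1\{t\le pT\}}{pT\lambda}\Big|^2\longrightarrow0.$$

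**Lemma 5.** *Along a sequence of values of $T$, suppose that $\|g_0\|_K\to0$ and $\sum_{t\ge1}|g_t(\lambda_0)|^2=O(1/T)$ for some $\lambda_0\in K$. Then, for every $\bar A$ satisfying Assumption 1, every $\Sigma\succeq0$ and every vector $v$,*
$$\liminf T\eta^2\sum_{t=1}^T\|\Sigma^{1/2}g_t(\bar A)^\top v\|^2\ge p^{-1}\|\Sigma^{1/2}\bar A^{-\top}v\|^2.$$

**Part (a).** Use the weights of Lemma 4. Since $e_t=\xi_t$, identity (6) and Assumption 1 give
$$T\,\mathbb E\Big\|\theta^w-\theta^*+\frac1{pT}\sum_{t\le pT}\bar A^{-1}\xi_t\Big\|^2\le\kappa^2(\|\theta^*\|^2+v_b^2)\Delta_T(w)\to0. \tag{19}$$
The i.i.d. central limit theorem completes the proof.

**Part (b).** The instance $\bar A=\lambda$ on $\mathbb C$, with $\theta^*=1$ and $\xi_t$ a random sign, has risk $|g_0(\lambda)|^2+\eta^2\sum_{t\ge1}|g_t(\lambda)|^2$. The hypotheses of Lemma 5 therefore hold. Its conclusion with $\Sigma=\Sigma^*$, together with (6), proves the claim.

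**Part (c).** The upper bound follows from (19). For the lower bound, let $\lambda_0\in K$ have minimal modulus, and define
$$\mathcal R_T=\inf_w\Big\{\|g_0\|_K^2+v_b^2\eta^2\sum_{t=1}^T|g_t(\lambda_0)|^2\Big\}.$$
Along any subsequence on which $T\mathcal R_T$ is bounded, apply Lemma 5 to near-minimizers, with $\bar A=\lambda_0$ and $\Sigma=I$. This gives $\liminf T\mathcal R_T\ge v_b^2/(p|\lambda_0|^2)$.

We have $\|g_0\|_K^2=\max_\pi\|g_0\|_\pi^2$, where $\pi$ ranges over the weakly compact convex set of probability measures on $K$. The objective is continuous, convex in $w$ and affine in $\pi$. By the minimax theorem [6], there is a $\pi$ for which replacing $\|g_0\|_K$ by $\|g_0\|_\pi$ leaves $\mathcal R_T$ unchanged. By (D2), we may take $\pi$ finitely supported.

On $L^2(\pi)\oplus\mathbb C^{T^3}$, let $\bar A$ multiply the first summand by $z$ and the second by $\lambda_0$. Let $\theta^*=(1,0)$. Let $\xi_t$ be $v_b$ times a randomly signed, uniformly chosen basis vector of the second summand, and put $b_t=\bar A\theta^*-\xi_t$.

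With probability at least $1-1/T$, the chosen basis vectors are distinct. Then (6) gives $\|\theta^w-\theta^*\|^2\ge\mathcal R_T$ for all $w$. By Lemma 1, the minimax risk is at least $(1-1/T)\mathcal R_T$. ∎

## 6 Discussion

A divergent LSA run can still locate the solution, and the geometry of the spectral set determines how well. Under multiplicative noise, instability changes the exponent of the rate from $1$ to $h$. Under additive noise, it changes the effective sample size from $T$ to $pT$. In both cases, data-independent weights are optimal among dimension-free procedures, in the exponent and in the constant respectively.

Three questions remain open. We have not determined the subpolynomial factor in $T^{-h+o(1)}$, or the best exponent for nonnegative weights. Our lower bounds for nonlinear estimators also use a dimension that grows with $T$, and the smallest such dimension is unknown.

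## References

1. L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
2. D. Belomestny, A. Naumov and S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.
3. B. Butyrin, E. Moulines, A. Naumov and S. Samsonov. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.
4. A. Durmus, E. Moulines, A. Naumov and S. Samsonov. Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. *Math. Oper. Res.*, 2025.
5. M. Eiermann, W. Niethammer and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* 47, 1985.
6. K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.* 39, 1953.
7. R. Gorenflo, A. Kilbas, F. Mainardi and S. Rogosin. *Mittag-Leffler Functions, Related Topics and Applications*. Springer, 2014.
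8. G. H. Hardy. *Divergent Series*. Oxford, 1949.
9. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
10. N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.
11. C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: how far does constant step-size and iterate averaging go? *AISTATS*, 2018.
12. W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. On linear stochastic approximation: fine-grained Polyak–Ruppert and non-asymptotic concentration. arXiv:2004.04719, 2020.
13. A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
14. J. C. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
15. H. Pollard. The completely monotonic character of the Mittag-Leffler function $E_a(-x)$. *Bull. Amer. Math. Soc.* 54, 1948.
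16. Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
17. B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
18. S. C. Port and C. J. Stone. *Brownian Motion and Classical Potential Theory*. Academic Press, 1978.
19. D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.
20. D. Scieur, A. d'Aspremont and F. Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270, 2017.
21. H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv preprint, 2025.
22. R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.
23. V. Totik. Christoffel functions on curves and domains. *Trans. Amer. Math. Soc.* 362, 2010.
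24. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097, 2019.
25. Z. Wei, W. Zhu and W. B. Wu. Weighted averaged stochastic gradient descent: asymptotic normality and optimality. arXiv:2307.06915, 2023.

## Appendix A. Proof of Lemma 1

Let $\mathcal G_t$ be generated by all the unrotated data, the seed, and $y_1,\dots,y_t$. Put $u_t=O^\top y_t$. Then
$$u_t=-A_t\sum_{s<t}\eta_su_s-b_t,$$
so $u_t$ is $\mathcal G_{t-1}$-measurable by induction. Step $t$ thus reveals only the image under $O$ of a vector that is already determined.

Let $U_t=\operatorname{span}(u_1,\dots,u_t)$ and $Y_t=\operatorname{span}(y_1,\dots,y_t)$. Conditioning a uniform isometry on the image of one vector leaves it uniform on the orthogonal complement. By induction, given $\mathcal G_t$, the restriction of $O$ to $U_t^\perp$ is a uniform isometry onto $Y_t^\perp$.

Write $\theta^*=\theta_\parallel+\theta_\perp$ with $\theta_\parallel\in U_T$ and $\theta_\perp\perp U_T$. Given $\mathcal G_T$, the vectors $\hat\theta$ and $O\theta_\parallel$ are fixed, while $O\theta_\perp$ has mean zero. Hence
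$$\mathbb E\big[\|\hat\theta-O\theta^*\|^2\mid\mathcal G_T\big]\ge\|\theta_\perp\|^2.$$
Since $\theta_0=0$ and all step sizes are positive, $U_T$ is the affine hull of $O^\top\theta_0,\dots,O^\top\theta_T$. ∎

## Appendix B. Proof of Lemma 2

Take $\delta>0$ with $0\notin K^\delta$, and put $a'=a+2\delta$ and $u(z)=\mathbb P_z(\tau_{K^\delta}<\tau_{a'})$. On the event $\{\tau_a<\tau_K\}$, the Brownian path almost surely crosses the line immediately after $\tau_a$, while it is still at positive distance from $K$. Therefore
$$\liminf_{\delta\to0}\,(1-u(0))\ge h.$$
This also shows that $\liminf_{\delta\to0}h(K^\delta)\ge h$. Fix $\delta$ with $1-u(0)>\max\{0,h-\varepsilon\}$.

The hitting probability of a compact subset of a half-plane is the Green potential of its equilibrium measure, a finite measure on its boundary [10, 18]. Thus, off $\partial K^\delta$,
$$u(z)=\int\log\Big|\frac{z+\bar x+2a'}{z-x}\Big|\,d\nu(x)$$
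for a conjugation-invariant finite measure $\nu$ on $\partial K^\delta$. Its support is disjoint from $K\cup\{0\}$.

Discretize $\nu$ by (D1), and set
$$B_N(z)=\prod_j\frac{z-x_j}{z+\bar x_j+2a'}.$$
This function is real on the real axis and bounded by one on $\{\operatorname{Re}z\ge-a'\}$. Moreover, $-N^{-1}\log|B_N|\to u$ uniformly on $K\cup\{0\}$, and $u=1$ on $K$.

For large $N$, the function $\Phi=B_N/B_N(0)$ is therefore a filter with $M=1/|B_N(0)|$ and $q=\|B_N\|_K/|B_N(0)|$. Its exponent tends to $1-u(0)$. ∎

## Appendix C. Proof of Lemma 4

Fix $\varepsilon\in(0,p/10)$. We construct weights with
$$\limsup_{T\to\infty}\Delta_T(w)\le\max_{\lambda\in K}|\lambda|^{-2}\Big(\frac1{p-4\varepsilon}-\frac1p\Big). \tag{20}$$
Since $\varepsilon$ is arbitrary, this gives $\inf_w\Delta_T(w)\to0$, which proves the lemma. Constants may depend on $(K,\eta,\varepsilon)$. We call a quantity *negligible* if it is uniformly $O(e^{-cT})$.

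**A rational function.** Choose $c_0>0$ with $|1+x|/2\le e^{-c_0}$ on $E$. Let $E_0=E\cap\{|x|\le e^{-\varepsilon c_0/2}\}$ and $F=E_0^\delta$. As $\delta\downarrow0$, the event that the conditioned path hits $F$ decreases to the event that it hits $E_0$. For small $\delta$ we thus have $F\subset\mathbb D\setminus\{0\}$ and $\int k\,d\nu_F<1-p+\varepsilon$.

By (9), $V_F(x)=\log(1/|x|)$ on $E_0$. The measure $\nu_F$ is supported on $\partial F$, away from $E_0$. Discretize it by (D1) with a large fixed $N\ge1/\varepsilon$, and put
$$B(x)=\prod_j\frac{x-x_j}{1-\bar x_jx}.$$
An empty product is allowed. Then $B$ has real coefficients, and
$$B(1)=1,\qquad B'(1)=\sum_jk(x_j)\le N(1-p+\varepsilon),\qquad|B(x)|\le|x|^Ne^{\varepsilon c_0N/2}\ \text{ on }E_0.$$
The last bound also holds on $E\setminus E_0$, where its right side exceeds one. Define
$$\Psi(\zeta)=\zeta^NB(1/\zeta)\Big(\frac{1+1/\zeta}2\Big)^{\lceil\varepsilon N\rceil}.$$
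Its finite poles lie in $\mathbb D$, it is $O(|\zeta|^N)$ at infinity, and
$$\Psi(1)=1,\qquad N(p-2\varepsilon)\le\Psi'(1)\le N,\qquad|\Psi|<1\ \text{ on }(\mathbb T\setminus\{1\})\cup(K_\eta\setminus\mathbb D).$$

**The weights.** Put $n=\lfloor T/N\rfloor$ and $m=\lfloor n\Psi'(1)\rfloor$. Let $U(\zeta)=\sum_tu_t\zeta^t$, where $(u_t)$ is the uniform distribution on the integers in $[\varepsilon T,(p-3\varepsilon)T]$. For large $T$ we have $\deg U\le m\le T$. Set
$$f(\zeta)=\Psi(\zeta)^n\zeta^{-m}U(\zeta).$$
Write its Laurent expansion at infinity as $f_++f_-$, where $f_-$ contains the negative powers. Then $P=f_++f_-(1)$ is a real polynomial of degree at most $T$ with $P(1)=1$. Its coefficients are our weights.

**The bias.** Fix $s>0$ small enough that the following hold:

1. $\Psi$ has no finite pole in $|\zeta|\ge e^{-2s}$.
2. $\log|\Psi|\le-s'(\Psi'(1)-\varepsilon N/2)$ on $|\zeta|=e^{-s'}$, for $s'\in\{s,2s\}$.
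3. $|\Psi|\le e^{-2sN}$ on $(K_\eta)^s\cap\{|\zeta|\ge e^{-s}\}$.

To obtain property 2 near $\zeta=1$, integrate $\operatorname{Re}(\zeta\Psi'/\Psi)$ radially inward from $\mathbb T$. Away from $1$, use that $|\Psi|$ is bounded away from one near $\mathbb T$. Property 3 follows by compactness.

Property 2 gives $|f|\le e^{-s'\varepsilon T/2}$ on both circles. Cauchy's estimate on the inner circle shows that $f_-$, and hence $P-f$, is negligible on $|\zeta|\ge e^{-s}$. By the maximum principle, $P$ is negligible on $|\zeta|\le e^{-s}$. On the set in property 3 we have $|f|\le e^{-2sNn+sT}$. Thus $P$ is negligible on all of $(K_\eta)^s$, and $T\|g_0\|_K^2\to0$.

**The noise coefficients.** Put $\zeta=e^{i\phi/T}$ with $|\phi|\le\pi T$. Then $|U|^2\le C\min\{1,\phi^{-2}\}$. The factor $\Psi^n\zeta^{-m}$ is bounded by one and tends to one for each fixed $\phi$. Parseval's identity and dominated convergence give
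$$T\sum_t(w_t-u_t)^2\to0. \tag{21}$$

By (8), for $\lambda\in K$ the quantity $g_t(\lambda)-w_{t-1}/(\eta\lambda)$ is the coefficient of $\zeta^{t-1}$ in
$$\frac{P(\zeta)-P(\zeta_\lambda)}{\zeta-\zeta_\lambda}-\frac{P(\zeta)}{1-\zeta_\lambda}.$$
Where $|\zeta-\zeta_\lambda|\le s/2$, this function is negligible by Cauchy's estimate. Elsewhere on $\mathbb T$, up to a negligible term, it is bounded by
$$C|1-\zeta|\,|f(\zeta)|\le C|\Psi(\zeta)|^n/T.$$
Its $L^1(\mathbb T)$ norm is therefore $o(1/T)$, uniformly in $\lambda$. Hence
$$\max_{1\le t\le T}\ \max_{\lambda\in K}\big|\eta g_t(\lambda)-w_{t-1}/\lambda\big|=o(1/T). \tag{22}$$

Finally, a direct calculation gives
$$T\sum_{t=1}^T\Big(u_{t-1}-\frac{\mathbf 1\{t\le pT\}}{pT}\Big)^2\to\frac1{p-4\varepsilon}-\frac1p.$$
Together with (21) and (22), this proves (20). ∎

## Appendix D. Proof of Lemma 5

We have $w_t=g_t(\lambda_0)-\zeta_{\lambda_0}g_{t+1}(\lambda_0)$, with $g_{T+1}=0$. Cauchy–Schwarz and the hypotheses give $\sum_t|w_t|=O(1)$. Hence $|P|\le C$ on $\overline{\mathbb D}\cup K_\eta$.

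The polynomial $x^TP(1/x)$ is then bounded by $C|x|^T$ on $E\cup\mathbb T$. Subharmonicity and (9) give
$$\log|x^TP(1/x)|\le\log C-TV_E(x),\qquad x\in\mathbb D\setminus E.$$
For $\operatorname{Re}u>0$, substitute $x=e^{-u/T}$ and use (10). For $\operatorname{Re}u\le0$, use the bound on $\overline{\mathbb D}$. In both cases,
$$\limsup_T|P(e^{u/T})|\le Ce^{p\max\{\operatorname{Re}u,0\}}, \tag{23}$$
with $C$ independent of $u\in\mathbb C$.

Define a step function on $[0,1]$ by $\psi_T=T\eta\,\Sigma^{1/2}g_t(\bar A)^\top v$ on $((t-1)/T,t/T]$. We must bound $\liminf\|\psi_T\|_{L^2}^2$ from below, and may assume that it is finite. Pass to a subsequence attaining it along which $\psi_T$ converges weakly to some $\psi$.

Put $z_T=(1-e^{u/T})/\eta$, which tends to zero. Substituting $\bar A$ for $\lambda$ in (8) gives
$$\int_0^1e^{ux}\psi(x)\,dx=\lim_T\ \Sigma^{1/2}\Big[(\bar A-z_TI)^{-1}\big(P(e^{u/T})I-g_0(\bar A)\big)\Big]^\top v.$$
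By Assumption 1, $g_0(\bar A)\to0$. Taking $u=0$ shows that $\int\psi=\Sigma^{1/2}\bar A^{-\top}v$. By (23), the Laplace transform of $\psi$ is bounded by a constant times $e^{p\max\{\operatorname{Re}u,0\}}$.

The Paley–Wiener–Schwartz theorem [9, Theorem 7.3.1] states that this bound forces $\psi$ to be supported in $[0,p]$. Consequently,
$$\|\Sigma^{1/2}\bar A^{-\top}v\|^2=\Big\|\int_0^p\psi\Big\|^2\le p\,\|\psi\|_{L^2}^2\le p\liminf\|\psi_T\|_{L^2}^2,$$
which is the claim. ∎
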